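\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\nr}[1]{\langle #1\rangle}
\newcommand{\pl}{\lambda^{O(1)}}
\newcommand{\sa}{\mathsf a}
\renewcommand{\sb}{\mathsf b}

\title{Approximate Uniformity for Two Dice of Arbitrary Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study how closely the sum of an $m$-sided and an $n$-sided loaded die can approximate the uniform law on its $N=m+n-1$ totals. For all pairs $(m,n)$ outside a set of density zero, the least $\ell_1$ distance is $(\log N)^{2/3+o(1)}/N$. For every pair, the least $\ell_1$ distance and the least forward Kullback--Leibler divergence are $O(\log N/N)$. We also prove the conjecture of Metya and Mukherjee that the least $\ell_1$ distance for two $n$-sided dice is $1/(2n-1)$ when $n\ge3$.
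\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Kelly \cite{Kel50} asked whether two loaded dice can have a uniform sum. Let $m,n\ge2$ and $N=m+n-1$. Let $\cM_{m,n}$ be the set of laws $\bm p*\bm q$ of $X+Y$, where $X\in\{0,\dots,m-1\}$ and $Y\in\{0,\dots,n-1\}$ are independent. The uniform vector $\bm u$ on $\{0,\dots,N-1\}$ belongs to $\cM_{m,n}$ only when the digits of a mixed-radix expansion can be dealt out to the two dice \cite{KR37,GK99,Mor18}. In particular, it never does when $N$ is prime.

Metya and Mukherjee \cite{MM26} posed the problem of projecting $\bm u$ onto $\cM_{m,n}$, and treated the families $m=2$ and $m=n$. In both families the normalized distance
$$\cD(m,n)=N\min_{\bm r\in\cM_{m,n}}\|\bm r-\bm u\|_1$$
is bounded. We show that this is exceptional, and we find the exponent that governs the general model. A statement holds for \emph{almost all pairs} if the proportion of pairs with $N\le N_0$ for which it fails tends to zero as $N_0\to\infty$.

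\begin{theorem}\label{thm:main}
For almost all pairs, $\cD(m,n)=(\log N)^{2/3+o(1)}$. More precisely,
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\cD(m,n)\le C(\log N)^{2/3}(\log\log N)^{13}$ for almost all pairs, with $C$ absolute;
\item for each fixed $\delta>0$, $\cD(m,n)\ge(\log N)^{2/3-\delta}$ for almost all pairs.
\end{enumerate}
\end{theorem}

No pair is much worse than a typical one.

\begin{theorem}\label{thm:all}
There is an absolute constant $C$ such that, for all $m,n\ge2$, some $\bm r\in\cM_{m,n}$ has $N\max_kr_k\le1+C\log N/N$. In particular, $\cD(m,n)\le2C\log N$ and $D_{\rm KL}(\bm r\|\bm u)\le C\log N/N$.
\end{theorem}

Here is an informal explanation of the exponent. At large scales, a nearly fair pair of dice follows a mixed-radix splitting of $[0,N]$. The cell lengths are usually not integers. The dice must therefore imitate fractional translations while staying nonnegative and inside their supports. A stretch of $\ell$ alternating digits contributes about $\ell$ to $\cD$. It also provides enough choices to reach bases of size $e^{\ell}$. With such bases, $\log N/\ell$ further digits finish the expansion, and they contribute about $\log N/\sqrt\ell$. The two costs balance at $\ell=(\log N)^{2/3}$.

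Finally, Section~\ref{sec:diag} proves the conjecture left open in \cite{MM26}: $\cD(n,n)=1$ for $n\ge3$.

\subsection{An application to information theory}
The sum capacity of the noiseless adder channel with input alphabets of sizes $m$ and $n$ is $\max H(X+Y)$ over independent inputs. Cooperating senders would achieve $\log N$. By Theorem~\ref{thm:all}, independence costs only $O(\log N/N)$ nats, whatever the two sizes are. Our sharp lower bound concerns $\ell_1$ only, and we do not determine the typical order of this loss.

\subsection{Related work}
Gasarch and Kruskal \cite{GK99} raised the approximation problem for equal dice. For $m=n$, the $\ell_2$ projection was found by Asgarli, Hartglass, Ostrov and Walden \cite{AHOW24}, the maximum entropy by Kova\v cevi\'c \cite{Kov21}, and the line-metric Wasserstein projection in \cite{MM26}. The last paper also solves all four projection problems for $m=2$.

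Lewis \cite{Lew67} proved that every factorization of the uniform law on an interval comes from a splitting of digits; see also Gabardo and Lai \cite{GL14}. We borrow his idea of dividing the roots of the transform between the two factors. Splitting binary digits to meet prescribed support lengths appears in \cite{LCZ22}. Our constructions also use Schoenberg's splines \cite{Sch46} and a greedy step resembling the Pierce expansion \cite{ES91}. The lower bound uses the classical principle that one-sided decay obstructs spectral gaps \cite{Koo88}. The versions we need are proved in the appendix.

Throughout, $\nr x$ is the distance from $x$ to $\Z$, $\sinc x=(\sin x)/x$, and $\widehat f(s)=\int e^{-sv}f(dv)$. The letters $c,C$ denote positive constants that may change from line to line.

\section{Digit pairs and reconstruction}

\subsection{Digit pairs}
Fix bases $k_1,\dots,k_I\ge2$ and put $M_j=k_1\cdots k_j$, with $M_0=1$. A uniform variable on $[0,1]$ is the sum of independent \emph{digits}, the $j$th uniform on $\{0,\dots,k_j-1\}/M_j$, and a \emph{remainder} uniform on $[0,1/M_I]$. Giving each summand to $X$ or to $Y$ produces a \emph{digit pair} $(\mu_0,\nu_0)$. Its supports span $[0,1-\beta_0]$ and $[0,\beta_0]$, and we call $\beta_0$ the \emph{share} of $Y$. The pair is \emph{alternating} if the summands, remainder included, go to the two dice in turn.

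An integer $l$ has \emph{level} $j$ if $M_{j-1}\mid l$ and $M_j\nmid l$. The transform of the $j$th digit has simple roots at $2\pi il$ for $l$ of level $j$. The transform of the remainder has simple roots at $2\pi il$ for the nonzero multiples $l$ of $M_I$.

Call $M$ \emph{reachable from $x$} if $M=k_1\cdots k_j$ with $\nr{k_1\cdots k_{a-1}x}\le1/k_a$ for every $a$. Doubling is always allowed. If $M$ is reachable from an irrational $\beta\in(0,1)$, then $\{0,\dots,M-1\}=A\oplus B$ with $\max B=\lfloor M\beta\rfloor$. Indeed, give a new digit of base $k$ to $X$ if the current fractional part $\{M\beta\}$ is below $1/k$, and to $Y$ if it is above $1-1/k$. The share left for $Y$ inside a cell is $\{M\beta\}$.

\begin{lemma}\label{lem:reach}
As the integer $\ell$ tends to infinity, the following holds for all $x\in[0,1]$ outside a set of measure $o(1)$. Some $M$ with $2\le M\le\exp(\ell\log^{11}\ell)$ and $\nr{Mx}\le e^{-\ell}$ is reachable from $x$.
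\end{lemma}
\begin{proof}
For a finite set $S$ of positive integers and $0<\eta<1/2$,
\begin{equation}\label{eq:second}
\Leb\{x:\nr{Mx}>\eta\text{ for all }M\in S\}\le\eta^{-2}|S|^{-1}.
\end{equation}
Indeed, $F(x)=(1-\nr x/\eta)_+$ has mean $\eta$ and nonnegative Fourier coefficients with sum $1$. Hence $\|\sum_M(F(Mx)-\eta)\|_2\le|S|^{1/2}$, and Chebyshev's inequality applies.

Call $W$ a \emph{$(P,\eta)$-carrier} if, for each $1\le k\le P$, the number $Wk$ is reachable outside a set of measure $\eta$. Multiplication by an integer preserves Lebesgue measure modulo $1$. So if $M$ divides a product of $g$ distinct primes that are at most $P$, then $W^gM$ is reachable outside a set of measure $g\eta$.

Let $P$ be large and $P_0=\lceil\log^2P\rceil$. Waiting for a run of binary zeros shows that $W_0=2^{P_0^4}$ is a $(P_0,e^{-P_0^2})$-carrier. Let $\Pi_0$ be the product of the $g$ primes up to $P_0$, and fix $k\le P$. By \eqref{eq:second}, outside a set of measure $P^22^{-g}$ some $M\mid\Pi_0$ has $\nr{W_0^gMx}\le1/P$. Reach $W_0^gM$, multiply by $k$, and then reach the further factor $W_0^g\Pi_0/M$. A union bound over $M$ shows that $W=W_0^{2g}\Pi_0$ is a $(P,P^{-2})$-carrier, and $\log W\le C\log^{10}P$.

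Now take $P=\ell^2$. Let $\Pi$ be the product of the first $4\ell$ primes, and put $H=W^{4\ell}\Pi$. Outside a set of measure $o(1)$, at least half of the $16^\ell$ numbers $W^{4\ell}M$ with $M\mid\Pi$ are reachable. The set $S$ of reachable ones is constant between consecutive fractions with denominator at most $H$. These intervals have length at least $H^{-2}$. If $H^2\le2^a<2H^2$, then on each of them $2^ax$ has density at most $2$ modulo $1$. By \eqref{eq:second}, some member of $2^aS$ works, except on a proportion $4e^{2\ell}16^{-\ell}$ of the interval.
\end{proof}

\subsection{Roots and reconstruction}
Part (i) of the next proposition is a crude stability form of Lewis's theorem, and is only a tool. The main point is (ii), whose bound is almost linear in the error. Given a digit pair, write
$$\dist x=\dist(x,\operatorname{supp}\mu_0),\quad\dist y=\dist(y,\operatorname{supp}\nu_0),\quad\rho(x,y)=\max(\dist x,\dist y).$$

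\begin{proposition}\label{prop:rec}
There is an absolute $c_1\in(0,1)$ with the following property. Let $\mu,\nu$ be probability measures on $[0,1-\beta]$ and $[0,\beta]$. Suppose $\mu*\nu=\Leb_{[0,1]}+\kappa$, where $\kappa$ has total variation at most a sufficiently small $\varepsilon$. Put $K=\varepsilon^{-c_1}$. Then there is an alternating digit pair $(\mu_0,\nu_0)$ with $M_I\le K$ such that
\begin{enumerate}[label=\textup{(\roman*)}]
\item $|\beta-\beta_0|\le K^{-1/3}$, and the Wasserstein distances $W_1(\mu,\mu_0)$, $W_1(\nu,\nu_0)$ are at most $K^{-1/5}$;
\item for every interval $\mathcal I$ of length $D\ge K^{-1/100}$,
$$(\mu\otimes\nu)\{x+y\in\mathcal I,\ \rho(x,y)\ge D\}\le C\varepsilon\log^2K.$$
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Roots.} Let $P=\widehat\mu$ and $Q=\widehat\nu$. Then $sPQ=1-e^{-s}+s\widehat\kappa$, and $|\widehat\kappa|\le\varepsilon\max(1,|e^{-s}|)$. By Rouch\'e's theorem, the roots of $PQ$ in $|s|\le c/\varepsilon$ are simple and have the form
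\begin{equation}\label{eq:roots}
s_l=2\pi il\bigl(1-\widehat\kappa(2\pi il)\bigr)+O(\varepsilon^2l^2),\qquad l\ne0.
\end{equation}
Colour $l$ by $X$ or $Y$ according as $s_l$ is a root of $P$ or of $Q$. The colouring is symmetric under $l\mapsto-l$. Put $L=\varepsilon^{-1/3}$, and let $\cQ$ be the set of $Y$-coloured $l$ with $|l|\le L$. By Jensen's formula, $Q$ has $O(\varrho)$ roots in $|s|\le\varrho$. By Hadamard's theorem, $(\log Q)''=-\sum_\zeta(s-\zeta)^{-2}$, summed over the roots.

\emph{A quadratic relation.} In this step let $X\sim\mu$ and $Y\sim\nu$ be independent, with sum $S$. Put $f(v)=\E[Y\mid S=v]\in[0,1]$. Its Fourier coefficients on $[0,1]$ satisfy
$$f_l=-PQ'(2\pi il)+O(\varepsilon)=-\frac{\bm1_\cQ(l)}{2\pi il}+O(\varepsilon|l|),\qquad0<|l|\le L,$$
because $PQ'(s_l)=\bm1_\cQ(l)(PQ)'(s_l)$. On the other hand,
$$\operatorname{Var}Y=(\log Q)''(0)=\sum_{l\in\cQ}(2\pi l)^{-2}+O(1/L).$$
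Comparing with the variance of $f(S)$ by Parseval's identity gives
$$\E(Y-f(S))^2+\sum_{|l|>L}|f_l|^2=O(1/L).$$
If $0<h\le L/4$ is $X$-coloured, then independence gives $\E[(Y-f_0)^2e^{-2\pi ihS}]=O(|P(2\pi ih)|)=O(\varepsilon h)$. So the $h$th coefficient of $(f-f_0)^2$ is $O(1/L)$. Expanding it, and using Cauchy--Schwarz for the large indices, we obtain
\begin{equation}\label{eq:quad}
\sum_{l\in\cQ,\ h-l\in\cQ}\frac1{l(h-l)}=O(1/L).
\end{equation}
The same holds with the colours exchanged.

\emph{The colouring.} Starting from $M_0=1$, let $M_j$ be the least positive multiple of $M_{j-1}$ of the other colour, for as long as it is at most $K$. Put $L_j=L/(C_0^jM_jM_{j-1})$, with $C_0$ large. We claim that every $l$ of level $j$ with $|l|\le L_j$ has the colour of $M_{j-1}$.

Argue by induction on $j$, and suppose $M_{j-1}$ is $X$-coloured. Let $l_*$ be the least positive counterexample. Then $l_*>M_j$, and $h=l_*-M_j$ is $X$-coloured. Split \eqref{eq:quad} according to the level of $l$.

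For a level $a<j$, the sum of $1/(l(h-l))$ over a full residue class of level $a$ modulo $M_a$ telescopes to zero, since $M_a\mid h$. By induction, the terms of level $a$ with $|l|\le L_a/2$ are all present or all absent. So level $a$ contributes $O(1/(M_{a-1}L_a))=O(C_0^aM_a/L)$.

The remaining terms have $M_{j-1}\mid l$, and they are all negative. Indeed, if $0<l<h$, minimality would make both $l$ and $h-l$ multiples of $M_j$, whereas $h$ is not. The term $l=l_*$ has size $1/(l_*M_j)\ge C_0^jM_{j-1}/L$. This contradicts \eqref{eq:quad} for large $C_0$, and the claim follows.

For small $c_1$, all the $L_j$ exceed $K$. Give digit $j$ to the colour of $M_{j-1}$, and the remainder to the colour of $M_I$. The transforms $P_0,Q_0$ of this digit pair induce the same colouring as $P,Q$ on $0<|l|\le K$.

\emph{Proof of \textup{(i)}.} Let $Q_1$ be $Q_0$ times $\prod(1-s/s_l)/(1-s/2\pi il)$, taken over $l\in\cQ$ with $|l|\le K$. By \eqref{eq:roots}, for $|s|\le K$ and $|\Re s|\ge1$,
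\begin{equation}\label{eq:linear}
Q_1=Q_0\bigl(1+s\widehat\kappa_Y+O(\varepsilon^2K^C)\bigr),\qquad
\widehat\kappa_Y(s)=\sum_{l\in\cQ,\ |l|\le K}\frac{\widehat\kappa(2\pi il)}{s-2\pi il}.
\end{equation}
For $\Re s>0$, this is the transform of the function $\kappa_Y(v)=\sum_l\widehat\kappa(2\pi il)e^{2\pi ilv}$ on $v>0$. That function is a signed sum of $O(\log K)$ cyclic convolutions of $\kappa$ with dilated Dirichlet kernels. Hence $\|\kappa_Y\|_{L^1[0,3]}\le C\varepsilon\log^2K$.

Hadamard's formula gives $\log(Q/Q_1)=\gamma s+O(|s|^2/K)$ for $|s|\le K$. At $s=\sqrt K$ we have $P,Q\le1$ and $PQ\ge1/(2s)$. So $\log Q=O(\log K)$ there, and likewise for $Q_0$. Thus $\gamma=O(K^{-1/2}\log K)$. At $s=-\sqrt K$, the same argument gives $\log Q=\beta\sqrt K+O(\log K)$ and $\log Q_0=\beta_0\sqrt K+O(\log K)$. This bounds $\beta-\beta_0$.

Also, $|Q-Q_0|\le C|s|K^{-1/2}\log K$ for $\Re s=1$ and $|s|\le K^{1/2}/\log K$. Plancherel's theorem for the difference of the distribution functions bounds $W_1(\nu,\nu_0)$. The case of $\mu$ is symmetric.

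\emph{Proof of \textup{(ii)}.} The function $Q/Q_1$ is bounded on $|s|\le K^{1/3}$. On $|s|\le K^{1/50}$ it is therefore within $\varepsilon^2$ of a Taylor polynomial $\Pi_Y$ of bounded degree, whose $k$th coefficient is $O(K^{-k/3})$.

We may assume $D\le1$. Take a smooth $0\le\Phi\le1$ that equals $1$ on the set in (ii) within $[0,1]^2$, is supported within $D/4$ of it, and has $k$th derivatives $O_k(D^{-k})$. Apply Laplace inversion on $\Re s=1$ in each variable. Frequencies beyond $K^{1/50}$ are negligible. So by \eqref{eq:linear}, at a cost of $O(\varepsilon)$, we may replace $\nu$ in $\iint\Phi\,d\mu\,d\nu$ by the distribution
$$\Pi_Y(\partial)\bigl(\nu_0+\partial(\nu_0*\kappa_Y)\bigr),$$
and similarly for $\mu$.

Expand the result. The terms without $\kappa_X$ or $\kappa_Y$ vanish, because $\Phi=0$ near the support of $\mu_0\otimes\nu_0$. Those with both are $O(\varepsilon^2K^C)$. The rest have the form
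$$\int_0^3\kappa_Y(v)\iint\Psi(x,y+v)\,d\mu_0\,d\nu_0\,dv,$$
or the symmetric form. Here $|\Psi|\le C/D$, and $\Psi(x,y)$ vanishes unless $x+y$ is within $D$ of $\mathcal I$. Since $\mu_0*\nu_0$ is uniform, the inner integral is $O(1)$.
\end{proof}

\section{Projections in the $m$-by-$n$ model: upper bounds}
Put $\lambda=\log N$. Let $B_g$ be the density of a sum of $g\ge2$ independent uniform variables on $[-\frac12,\frac12]$. For a finite measure $\mu$, let $S_g\mu$ be the restriction of $\mu*B_g$ to $\Z$. This operation preserves positivity and total mass, and it moves mass by at most $g/2$. Moreover,
\begin{equation}\label{eq:spline}
\|S_g\mu*S_g\nu-S_{2g}(\mu*\nu)\|_1\le Cg(2/\pi)^g\|\mu\|\,\|\nu\|.
\end{equation}
It suffices to check this for point masses. Poisson summation bounds each of the $O(g)$ nonzero entries of the difference by
$$\sum_{l\ne0}\int|\sinc(\xi/2)\sinc(\xi/2+\pi l)|^g\,d\xi\le C(2/\pi)^g.$$

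\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $g=\lceil10\lambda\rceil$. If $\min(m,n)\le2g$, make the larger die fair and the other constant. Otherwise put $\Theta=N-1-2g$. Split the binary digits of a uniform variable according to the binary expansion of $(n-1-g)/\Theta$. After dilation and translation, this gives positive measures $\mu,\nu$ on $[g/2,m-1-g/2]$ and $[g/2,n-1-g/2]$ with $\mu*\nu=\Leb_{[g,g+\Theta]}$. By \eqref{eq:spline}, $S_g\mu*S_g\nu\le1+O(N^{-3})$ pointwise. Its total mass is $\Theta$, so normalizing gives the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
Put
$$L=\lambda^{2/3},\quad\epsilon=\lambda^{-1/3},\quad D=\lceil4\lambda^{1/3}\rceil,\quad g=\lceil L\log^{12}\lambda\rceil,\quad\Theta=N-1-20g.$$
Let $M'\asymp\log\lambda$ be a power of two. By Lemma~\ref{lem:reach}, for all but $o(N)$ values of $n$ there is an irrational $\beta\in(0,1)$ with the following three properties.
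\begin{itemize}
\item $\beta\Theta\in[n-2-10g,\,n-1-10g]$.
\item The first $\log_2M'$ binary digits of $\beta$ are not all equal.
\item Some $M\ge2$ with $\log M=o(g)$ and $\nr{MM'\beta}\le e^{-L}$ is reachable from $M'\beta$.
\end{itemize}
Thus $[0,\Theta]$ splits into $M'$ pieces of length $\Theta'=\Theta/M'$. Each piece splits into $M$ cells of length $\theta=\Theta'/M$, indexed by $A\oplus B=\theta\{0,\dots,M-1\}$.

Exchanging the dice if necessary, the share $\beta'$ of $Y$ in a cell is at most $e^{-L}$. Give $X$ a digit of base $\lceil1/(2\beta')\rceil$, and then give $Y$ a binary digit. This divides the cell length by at least $1/\beta'$ and leaves a share below $2\beta'$. After $D$ such steps the length is below $1$, and we give the remainder to $X$. We obtain $\mu*\nu=\Leb_{[0,\theta]}$, where $\mu\le\Leb$ and $\nu$ consists of $2^D$ unit atoms. The supports exceed their shares by at most $1$.

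Let $\phi$ be the probability density proportional to $\sinc^{2D}(\epsilon v/8D)$. Its spectrum lies in $[-\epsilon/4,\epsilon/4]$, and its first absolute moment is $O(L)$. The part $f^-$ of $f=\mu*\phi$ on $(-\infty,-16D/\epsilon)$ has mass $O(L4^{-D})$. Let $\psi$ be the one-sided density of Lemma~\ref{lem:kernel}, and define
$$p^+=S_g\bigl(\bm1_A*(f-f^-+\delta_\theta*f^-)\bigr),\qquad q^+=S_g(\bm1_B*\nu*\psi).$$
Both sequences are nonnegative. We discard the tails of $\phi$ and $\psi$ beyond $\sqrt N$, which changes all our estimates by $o(1)$. Then $p^+$ and $q^+$ overhang their shares of $[0,\Theta']$ by at most $2g$ on the left and $\frac23\Theta'$ on the right. Define $p^-$ and $q^-$ with left and right exchanged: move the right tail of $f$ by $-\theta$, and reflect $\psi$.

We claim that, for all four choices of signs,
\begin{equation}\label{eq:piece}
\|p^\pm*q^\pm-\bm1_{[0,\Theta']}\|_1\le Cg.
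\end{equation}
Consider $p^+*q^+$; the other cases are identical. The Fourier transform of $S_g(\bm1_A*f)$ is supported on $|\xi|\le\epsilon/4$ modulo $2\pi$. On that band, the terms with $l\ne0$ in the Poisson formula for $q^+$ sum to $O(N^{-90})$. So $S_g(\bm1_A*f)*q^+$ equals $S_{2g}(\Leb_{[0,\Theta']}*\phi*\psi)$ up to $o(1)$ in $\ell_1$. The latter is within $O(g)$ of the indicator.

By \eqref{eq:spline} and $\log M=o(g)$, the contribution of the moved tail is, up to $o(1)$,
$$S_{2g}\bigl(\bm1_A*\bm1_B*(\delta_\theta-\delta_0)*f^-*\nu*\psi\bigr)=S_{2g}\bigl((\delta_{\Theta'}-\delta_0)*f^-*\nu*\psi\bigr).$$
Its norm is at most $2^{D+1}\|f^-\|=O(L)$. This proves \eqref{eq:piece}.

The pieces are indexed by $A'\oplus B'=\Theta'\{0,\dots,M'-1\}$, and both sets have at least two elements. For each $x\in A'$, place a copy of $p^+$ at $\lfloor x\rfloor+3g$, but use $p^-$ for the last $x$. Do the same with $B'$ and $q^\pm$. The resulting sequences fit on the two dice. By \eqref{eq:piece}, their convolution is within $CM'g$ of $\bm1_{[0,N-1]}$. Normalizing finishes the proof.
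\end{proof}

\section{Projections in the $m$-by-$n$ model: the lower bound}\label{sec:lower}
Fix $0<\delta<1/10$. For large $N_0$, put
$$\lambda=\log N_0,\qquad E=\lambda^{2/3-\delta},\qquad\Lambda=\lambda^{\delta/20}.$$
Suppose $N_0<N\le2N_0$ and $\cD(m,n)\le E$. We shall show that certain cell lengths must be nearly integers, and then that few pairs allow this. Constants are absolute in the first two subsections, and may depend on $\delta$ afterwards.

\subsection{Junctions and blocks}
Take optimal dice, and scale $\bm p$ to have total mass $N$. For a set $\Omega$ of pairs of integers, let
$$r_\Omega=\sum_{(x,y)\in\Omega}p_xq_y\bm1_{[x+y,\,x+y+1)}.$$
Its integral is the \emph{mass} of $\Omega$. The sum over all pairs is $r=\bm1_{[0,N)}+\kappa$, with $\|\kappa\|_1\le E$.

Add an independent uniform variable on $[0,1]$ to $X$, divide both dice by $N$, and apply Proposition~\ref{prop:rec} with $\varepsilon=E/N_0$ and $\beta=(n-1)/N$. Dilate the resulting digit pair by $N$. Part (ii) becomes the following statement.
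\begin{equation}\label{eq:junk}
\text{If }|\mathcal I|=D\ge T_0:=10NK^{-1/100},\text{ then }\{x+y\in\mathcal I,\ \rho\ge D\}\text{ has mass at most }\pl.
\end{equation}

We use only the levels $j\le J$, where $J\le I$ is maximal with $M_J\le K^{1/1000}$. Put $\theta_j=N/M_j$, and call $\log k_j$ the \emph{weight} of digit $j$. Fixing the first $j$ digits divides each of the two supports into \emph{cells of level $j$}. Distinct cells of one die are at least $\theta_j/2$ apart, and the cells of the owner of digit $j$ have length at most $\theta_j/2$.

A \emph{junction of level $j$} is any point $t\in\theta_j\Z\cap[0,N]$. If $t<N$, it is uniquely a sum $x_t+y_t$ of left endpoints of two cells of level $j$. For integers $x,y$, let $\iota(x,y)$ be the sum of the left endpoints of their nearest cells of level $J$. The overlap at $t$ is
$$\omega_t=r_{\{\iota\ge t>x+y\}}-r_{\{\iota<t\le x+y\}}.$$
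Every pair occurring here has $|x+y-t|\le2\rho(x,y)$.

Fix a deepest level $j_*\le J$, and scales with $T_0\le T\le T'/2$ and $T'\le\theta_{j_*}/\lambda^3$. Partition the line into \emph{tiles} of length $T$. For a tile $\mathsf c$, let $p^*_{\mathsf c}(\xi)$ be the maximum of $|\sum p_xe^{-i\xi x}|$ over subintervals of $\mathsf c$. Define
$$\cJ_t^Y(\xi)=\sum_{\dist y\ge T}q_y\sum_{\mathsf c}p_{\mathsf c}^*(\xi),$$
where $\mathsf c$ runs over the tiles within $\lambda^3\dist y$ of $t-y$. Define $\cJ^X_t$ symmetrically, and put $\cJ_t=\cJ_t^X+\cJ_t^Y$.

Call a set of pairs \emph{stray at $t$} if $\rho\ge\max(T,|x+y-t|/\lambda^3)$ on it, and each of its horizontal and vertical sections meets each tile in $O(1)$ intervals.

\begin{lemma}\label{lem:stray}
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\Omega$ is stray at $t$, and $|w|\le1$, $|w'|\le1/T$ on the range of $x+y$, then
$$\Bigl|\sum_\Omega p_xq_yw(x+y)e^{-i\xi(x+y)}\Bigr|\le C\cJ_t(\xi)\le\pl.$$
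\item If $\theta_j\le T$ and the digits of $X$ at the levels in $(j,J]$ have total weight $d$, then $\int_{-1}^1\cJ_t^Y\le\pl e^{-d/2}$. The symmetric statement also holds.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), split $\Omega$ according to which distance is larger, and sum by parts in the other variable on each tile. Then sum \eqref{eq:junk} over dyadic values of that distance.

For (ii), first consider the tiles farther than $T$ from the support. By \eqref{eq:junk}, each die has relative mass at most $\pl/T$ at distance at least $T$ from its support. So these tiles contribute at most $N\pl/T^2\le N^{-1/2}$.

For any other tile, the sevenfold enlargement $7\mathsf c$ contains a neighbourhood of a cell of level $j$. By Proposition~\ref{prop:rec}(i), $p(7\mathsf c)$ is at least half the ideal mass of that cell. Likewise, every $p_x$ is at most twice the ideal mass of a cell of level $J$. Hence $(\sum_{x\in\mathsf c}p_x^2)^{1/2}\le2e^{-d/2}p(7\mathsf c)$. Decompose subintervals dyadically, as in the Rademacher--Menshov inequality, and use Parseval's identity. This gives $\int_{-1}^1p_{\mathsf c}^*\le C\lambda e^{-d/2}p(7\mathsf c)$. Now sum as in (i).
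\end{proof}

We attach two quantities to a junction $t$. Let $\omega_t^\circ$ be the part of $\omega_t$ coming from pairs with $|x+y-t|\le4T$, and put
$$U_t(s)=e^{(t-\lceil t\rceil)s}+se^{ts}\widehat{\omega_t^\circ}(s).$$
For $|\xi|\le1$, write $s_0=1/T'+i\xi$, and for $t<N$ put
$$g_t(v)=r_{\{x\ge x_t-T',\ y\ge y_t-T'\}}(t+v),\qquad V_t(\xi)=s_0\widehat g_t(s_0).$$
Set $V_N=1$. Note that $g_0=r$. Since a quadrant is a product set, $V_t$ factors for $t<N$ as
$$V_t=\phi_{x_t}\psi_{y_t},$$
where each factor depends only on its own index and on $\xi$.

A \emph{block} is a pair of cells of some level $j_0<j_*$. Let $x_1,y_1$ be their left endpoints, and put $t_1=x_1+y_1$ and $L=\theta_{j_0}$. Restrict $\bm p$ to the points whose nearest cell is the given one and which have $\dist x\le L$. Let $P_*$ be the transform of this restriction, with the origin moved to $x_1$. Define $Q_*$ likewise. For junctions $t\in[t_1,t_1+L]$, put
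$$\cE_t=|s_0|\bigl(\cJ_t(\xi)+\|\kappa\|_{L^1[t_1,t_1+2L]}\bigr)+\sup_{|s-i\xi|\le1/T'}|U_t(s)-U_t(i\xi)|+N^{-9}.$$

\begin{lemma}\label{lem:box}
Let $t<t'$ be junctions of level $j_*$ in $[t_1,t_1+L]$, and let $\log\lambda\le h\le\lambda$. For $|s-i\xi|\le1/T'$ and $|\Re s|\le3h/L$,
\begin{multline*}
(1-e^{-s})\sum_{t\le\iota<t',\ \rho\le L}p_xq_ye^{-s(x+y-t_1)}\\
=V_te^{-(t-t_1)s}-V_{t'}e^{-(t'-t_1)s}+O\bigl(e^{Ch}(\cE_t+\cE_{t'})\bigr).
\end{multline*}
Also, $V_t=U_t(i\xi)+O(\cE_t)$.
\end{lemma}
\begin{proof}
The pairs in the sum have $x+y\in[t_1-2L,t_1+3L]$. On this range, the indicator of the summation set is
$$\bm1_{t\le x+y<t'}+(\bm1_{\iota\ge t}-\bm1_{x+y\ge t})-(\bm1_{\iota\ge t'}-\bm1_{x+y\ge t'}),$$
minus the indicator of a set on which $\rho>L$. Take the first term, together with the pairs within $4T$ of $t$ and of $t'$ in the two brackets. Up to the contribution of $\kappa$, these give the formula with $U(s)$ in place of $V$. All other pairs form stray sets, so Lemma~\ref{lem:stray}(i) applies to them.

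It remains to compare $V_t$ with $U_t(s_0)$ for $t<N$. Pairs with $x+y-t>\lambda^2T'$ contribute $O(N^{-9})$. The quadrant defining $g_t$ is contained in $\{\iota\ge t\}$. Consider a pair with $\iota\ge t$ and $-2T'\le x+y-t\le\lambda^2T'$. If $\rho<T'/2$, its nearest cells of level $j_*$ must be those at $x_t$ and $y_t$, so it lies in the quadrant. The difference of the two sets is therefore stray on this range, and we decompose as before.
\end{proof}

\subsection{The roots of a block}
Fix $j_1>j_0$ and take $j_*=j_1+1$. Put $M_j'=M_j/M_{j_0}$. Within the block, an index $l$ has level $j$ if $M_{j-1}'\mid l$ and $M_j'\nmid l$.

Let $\bar V$ be the average of $V_t$ over the junctions of level $j_1$ in $[t_1,t_1+L)$. Let $\bar\cE$ be the sum, over $j_0\le j\le j_*$, of the averages of $\cE_t$ over the junctions of level $j$ in $[t_1,t_1+L]$. We write $\cE[x]$ for a sum of $O(\lambda)$ averages of the $\cE_t$, with weights that depend on $x$ but not on $\xi$.

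\begin{lemma}\label{lem:block}
There is a constant $C_1$ with the following property. Let $\log\lambda\le h\le\lambda$. Suppose that, at the frequency $\xi$, all junctions of level $j_*$ in the block have $|V_t|\le e^h$, and
$$|V_{t_1}|,\ |V_{t_1+L}|,\ |\bar V|\ge e^{-h},\qquad\bar\cE\le e^{-C_1h}.$$
Then there is $\tau$ with $|\Re\tau|\le2h/L$, $|\Im\tau|\le\pi/\theta_{j_1}$ and $|\tau|\le e^{Ch}/L$ for which the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $l$ have level $j\le j_1$, with $|2\pi l/L-\xi|\le1/(2T')$. Then $|P_*Q_*|\ge e^{-Ch}$ on the circle $|s-\tau-2\pi il/L|=e^{-3h}/L$. The factor of the die owning digit $j$ has a root inside this circle.
\item If $x_1+x$ is the left endpoint of a cell of level $j_1$ in the block, then
$$\phi_{x_1+x}/\phi_{x_1}=e^{x\tau}\bigl(1+O(e^{Ch}\cE[x])\bigr).$$
The same holds for $\psi$.
\end{enumerate}
\end{lemma}
\begin{proof}
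Choose $\tau$ with $e^{L\tau}=V_{t_1+L}/V_{t_1}$. Put $\tilde\phi_x=\phi_{x_1+x}e^{-x\tau}$ and $\tilde\psi_y=\psi_{y_1+y}e^{-y\tau}$. Let $\bar\phi_j,\bar\psi_j$ be their averages over the cells of level $j$ in the block. Then $W_j=\bar\phi_j\bar\psi_j$ is the average of $V_te^{-(t-t_1)\tau}$ over the junctions of level $j$.

For the principal value of $\tau$, the Fourier coefficients of $k\mapsto e^{k\theta_{j_1}\tau}$ on $\{0,\dots,M'_{j_1}-1\}$ have $\ell_1$ norm at most $e^{Ch}$. Since $|\bar V|\ge e^{-h}$, we can choose the branch so that $|W_{j_1}|\ge e^{-Ch}$ and $|\Im\tau|\le\pi/\theta_{j_1}$.

Apply Lemma~\ref{lem:box} to the whole block, and use Rouch\'e's theorem. For each $l$ with $|2\pi l/L-\xi|\le1/(2T')$, the function $(1-e^{-s})P_*Q_*$ has a root
$$s_l=\tau+2\pi il/L+O(e^{Ch}\bar\cE/L).$$
We also get the lower bound on the circles. Call $l$ an \emph{$X$-root} if $(1-e^{-s})P_*$ vanishes at $s_l$, and a \emph{$Y$-root} if $(1-e^{-s})Q_*$ does. Every $l$ is at least one of these.

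Let digit $j$ belong to $X$, and let $l$ be a $Y$-root divisible by $M'_{j-1}$. Take the $X$-cell of level $j-1$ at offset $x$, and let $0\le a<k_j$. Multiply $Q_*$ by the part of $P_*$ coming from the first $a$ subcells of this cell. The product is a sum, over the $Y$-cells of level $j-1$, of sums as in Lemma~\ref{lem:box}. After multiplication by $1-e^{-s}$ it vanishes at $s_l$. Hence
\begin{equation}\label{eq:rel}
\bar\psi_{j-1}\bigl(\tilde\phi_x-\tilde\phi_{x+a\theta_j}e^{-2\pi ial/M'_j}\bigr)=O(e^{Ch}\cE_{x,a}).
\end{equation}
Here $\cE_{x,a}$ is $\bar\cE$ plus an average of the $\cE_t$, and its mean over $x$ and $a$ is $O(\bar\cE)$. Averaging \eqref{eq:rel} gives two facts.
\begin{enumerate}[label=(\alph*)]
\item If $M'_j\mid l$, then $W_{j-1}-W_j=\bar\psi_{j-1}(\bar\phi_{j-1}-\bar\phi_j)=O(e^{Ch}\bar\cE)$.
\item If two such indices $l,l'$ are incongruent modulo $M'_j$, then $W_{j-1}=O(e^{Ch}\bar\cE)$. To see this, eliminate $\tilde\phi_{x+a\theta_j}$, and use that $e^{2\pi ia(l'-l)/M'_j}$ has mean zero in $a$.
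\end{enumerate}
Both facts also hold with the dice exchanged.

Say digit $j_1$ belongs to $X$. By (b) at level $j_1+1$, one of any two consecutive multiples of $M'_{j_1}$ is a $Y$-root. By (a), $W_{j_1-1}$ is close to $W_{j_1}$. By (b), no index of level $j_1$ is a $Y$-root. These indices are therefore $X$-roots divisible by $M'_{j_1-1}$. We may repeat the argument at level $j_1-1$ with the dice exchanged, and so on down to level $j_0+1$. This proves (i).

It also shows that all the $W_j$ have size at least $e^{-Ch}$. So (a) gives $\bar\phi_j/\phi_{x_1}=1+O(e^{Ch}\bar\cE)$, and similarly for $\psi$. Now (ii) follows by using \eqref{eq:rel}, with $M'_j\mid l$, once for each digit of $x$. Finally, average (ii) over the block and sum a geometric series. This gives $e^{-h}\le|\bar V|\le e^{Ch}(\bar\cE+1/(L|\tau|))$, which bounds $\tau$.
\end{proof}

\begin{lemma}\label{lem:overlap}
Every junction of level $J$ has $\|\omega_t\|_1\le\pl$.
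\end{lemma}
\begin{proof}
Assume $J\ge1$. Take $T=T_0$, $T'=NK^{-1/200}$ and $j_*=J$, and let the block be all of $[0,N]$. Put
$$S(\xi_1)=\max_t\sup_{|\xi|\le\xi_1}|U_t(i\xi)-1|,\qquad\xi_0=1/(200T).$$
The trivial bound $\|\omega_t^\circ\|_1\le9T$ gives $S(\xi_0)\le1/20$. Let $\xi_0\le\xi_1\le\xi_*:=\lambda^{-C}$, with $C$ large, and suppose $S(\xi_1)\le1/10$. We show that then $S(\xi_1)\le\pl\xi_1\le1/20$.

On any disc of radius $1/T$ centred on $[-i,i]$, the function $U_t$ is within $N^{-10}$ of a polynomial of degree $O(\lambda)$. Apply Markov's inequality for polynomials on a subinterval of $[-\xi_1,\xi_1]$ of length $\xi_0$. For $|\xi|\le\xi_1$, this gives
$$\cE_t\le\pl\xi_1+N^{-c}S(\xi_1).$$
In particular, all the $V_t$ are within $1/8$ of $1$. Follow the proof of Lemma~\ref{lem:block} with $j_1=J$, $h=\log\lambda$ and the principal $\tau$. Since $V_0=1+O(\cE_0)$ and $V_N=1$, we have $N\tau=O(\bar\cE)$.

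Level $j_1+1$ was used in that proof only to find a $Y$-root divisible by $M_J$, when digit $J$ belongs to $X$. We find one here by counting. Suppose there is none in the window $|2\pi l/N-\xi|\le1/(2T')$. Averaging \eqref{eq:rel} over $a$ shows that no index of a level owned by $X$ is a $Y$-root. So $P_*$ has roots at a set of indices in the window that has period $M_J$ and density at least $1-\beta_0+1/(2M_J)$.

Put $\sigma=1/(CM_JT')$. On $\Re s\ge-\sigma$ we have $|P_*|\le P_*(0)e^{m\sigma}$. Lemma~\ref{lem:box} gives $|P_*(1/N+i\xi)|\ge cP_*(0)/N$. Divide by the Blaschke factors of the roots in this half-plane, and use $\int_{\mathbb R}\frac12\log(1+4\sigma^2/v^2)\,dv=2\pi\sigma$. We obtain
$$\Bigl(1-\beta_0+\frac1{3M_J}\Bigr)N\sigma\le m\sigma+CM_J\lambda.$$
Since $m/N\le1-\beta_0+K^{-1/3}$, this forces $K^{1/200}\le CM_J^3\lambda$, which is false.

The rest of the proof of Lemma~\ref{lem:block} now gives $|V_t-1|\le\pl\max\cE_t$. Hence $S(\xi_1)\le\pl\xi_1$. By continuity, this bound holds on all of $[\xi_0,\xi_*]$.

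Let $f(v)=\omega_t^\circ(\lceil t\rceil+v)$. It has the sign of $-v$, it is supported in $|v|\le5T$, and $|\widehat f(i\xi)|\le\pl$ on $[\xi_0,\xi_*]$. Integrate it against the odd function
$$\sin(\xi_0v)+\int_{\xi_0}^{\xi_*}\frac{\sin\xi v}\xi\,d\xi.$$
This function is bounded, and it is at least $1/2$ on $[1/\xi_*,5T]$. The mass of $|f|$ on $|v|\le1/\xi_*$ is at most $2/\xi_*+E$. So $\|f\|_1\le\pl$. The rest of $\omega_t$ comes from stray sets.
\end{proof}

Combining this with the proof of Lemma~\ref{lem:box}, we have, for every allowed choice of $T$ and $T'$,
\begin{equation}\label{eq:apriori}
\begin{gathered}
\|(g_t-\bm1_{[0,\infty)})e^{-v/T'}\|_1\le\pl,\qquad|V_t-1|\le\pl|s_0|,\\
\sup_{|s-i\xi|\le1/T'}|U_t(s)-U_t(i\xi)|\le\pl T/T'.
\end{gathered}
\end{equation}

\subsection{Widening the band}
A \emph{$d$-group} is a run of consecutive levels in which each die has total weight at least $d$. Given $\Lambda^7\le d\le\lambda$, put
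\begin{equation}\label{eq:bands}
\epsilon=\min\bigl(1,\,d/(E\Lambda^6)\bigr),\qquad\epsilon_k=\epsilon\Lambda^{k-R}\quad(0\le k\le R).
\end{equation}
Choose $R=R(\delta)$ so that $\Lambda^{-R}$ is below a sufficiently large negative power of $\lambda$. Call a set $Z$ \emph{$k$-thin} if it misses $[-\epsilon_0,\epsilon_0]$ and
$$\Leb(Z\cap[-\epsilon_a,\epsilon_a])\le C\epsilon_{a-1}/\Lambda\qquad(1\le a\le k).$$

\begin{proposition}\label{prop:widen}
Let $0=\sb_{-1}<\sa_0<\sb_0<\dots<\sa_R<\sb_R\le j_1$ be levels. Suppose each step in this chain up to $\sb_R$ contains a $d$-group, and two disjoint $d$-groups follow level $j_*=j_1+1$. Take $T'=\theta_{j_*}e^{-d}$ and $T=\theta_{j_*}e^{-2d}$. For each $k\le R$ there is a $k$-thin set $Z$ with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There are two blocks of level $\sa_k$, one with $x_1=0$ and one with $y_1=0$, to which Lemma~\ref{lem:block} applies at every $\xi\in[-\epsilon_k,\epsilon_k]\setminus Z$, with $h\le d/\Lambda^3$.
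\item Every junction $t<\theta_{\sb_k}$ of level $j_1$ has $\int_{[-\epsilon_k,\epsilon_k]\setminus Z}|V_t-V_0|\le e^{-d/10}$.
\end{enumerate}
\end{proposition}
\begin{proof}
We argue by induction on $k$. The interval $[0,\theta_{\sb_{k-1}})$ contains at least $e^d$ blocks of level $\sa_k$ of each type. Choose one of each type with $\|\kappa\|_{L^1[t_1,t_1+2L]}\le CEe^{-d}$. By Lemma~\ref{lem:stray}(ii) and \eqref{eq:apriori}, their junctions satisfy
$$\int_{-1}^1\cE_t\le e^{-d/3}.$$
On $|\xi|\le\epsilon_0$, \eqref{eq:apriori} and the choice of $R$ give the hypotheses of Lemma~\ref{lem:block} with $h=\log\lambda$. This proves (i) for $k=0$.

Let $k\ge1$. Outside $[-\epsilon_0,\epsilon_0]$ we use $h=d/\Lambda^3$. The condition on $\bar\cE$ fails on a set of measure at most $e^{-d/4}$. Let $V$ be one of $V_{t_1}$, $V_{t_1+L}$, $\bar V$, and let $g\ge0$ be the corresponding average of the $g_t$. We must show that $|V|\ge e^{-h}$ off a $k$-thin set.

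The function $\Delta=(g-r)e^{-v/T'}$ is nonnegative for $v<0$, and $\widehat\Delta(i\xi)=(V-V_0)/s_0$. Use (ii) for $k-1$, and bound $\widehat\Delta$ trivially on $|\xi|\le e^{-d/20}$. Then Lemma~\ref{lem:tail} applies to $\Delta$ on the band $\epsilon_{k-1}$, with precision $e^{-cd}$. Take
$$D=Cd/(\Lambda^6\epsilon_{k-1})\ge E.$$
Every unit interval to the left of $-D$ then has $\Delta$-mass at most $e^{-8h}$. Let $\Delta^*=\Delta\bm1_{[-D,\infty)}$ and
$$V^*(s)=(s+1/T')\int_{-D}^\infty g(v)e^{-(s+1/T')v}\,dv.$$
By \eqref{eq:cut}, both $\widehat\Delta^*(i\xi)-\widehat\Delta(i\xi)$ and $V^*(i\xi)-V(\xi)$ are $O(e^{-2h})$ on $[-1,1]$, off a set of measure $e^{-h}$.

Fix $1\le a\le k$ and put $\sigma=\epsilon_{a-1}$, so that $D\sigma\le Ch/\Lambda^3$. On most of $[-\sigma,\sigma]$ we have $|\widehat\Delta^*(i\xi)|\le e^{-h}$. The Poisson inequality for $\log|e^{-Ds}\widehat\Delta^*(s)|$ therefore gives $|\widehat\Delta^*(\sigma)|\le e^{-h/4}$. Since $\int_0^{2E}r\ge E$, it follows that $V^*(\sigma)\ge\lambda^{-O(1)}e^{-2D\sigma}$.

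By \eqref{eq:apriori}, the function $F(s)=\lambda^{-C}e^{-Ds}V^*(s)/(1+s)$ is bounded by $1$ in the right half-plane. A second use of the Poisson inequality gives
$$\int\log\frac1{|F(i\xi)|}\,\frac{\sigma\,d\xi}{\sigma^2+\xi^2}\le Ch/\Lambda^3.$$
So the set of $|\xi|\le\epsilon_a=\Lambda\sigma$ with $|V^*(i\xi)|\le2e^{-h}$ has measure at most $C\sigma/\Lambda$. This proves (i).

For (ii), with any $k\ge0$, apply Lemma~\ref{lem:block}(ii) to $\phi_{x_t}/\phi_0$ in the first block and to $\psi_{y_t}/\psi_0$ in the second. Since $x_t,y_t\le Le^{-d}$, the exponential factors are $1+O(e^{Ch-d})$. Hence $|V_t-V_0|\le e^{Ch}(\cE[x_t]+\cE[y_t]+e^{-d})$. Where one of these errors is large, the inequality follows from \eqref{eq:apriori}. Integrating gives (ii).
\end{proof}

\subsection{Cell lengths are nearly integers}
Put $d_1=E\Lambda^6$ and $d_2=E\Lambda^8$. The first proposition deals with many alternating digits, and the second with a few large ones.

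\begin{proposition}\label{prop:many}
If level $j$ is preceded by $2R+2$ and followed by three disjoint $d_1$-groups, then $\nr{\theta_j}\le1/(5k_j)$.
\end{proposition}
\begin{proof}
Apply Proposition~\ref{prop:widen} with $d=d_1$, $\sb_R=j-1$ and $j_1=j$. Here $\epsilon=1$. Let $t=a\theta_j$ with $0<a<k_j$. Write $g_t$ and $g_0$ as atomic measures convolved with $\bm1_{[0,1)}$. Multiply these measures by $e^{-v/T'}$ to get $\gamma_1$ on $\Z-t$ and $\gamma_0$ on $\Z_{\ge0}$. Their transforms at $i\xi$ differ by $(V_t-V_0)/(1-e^{-s_0})$. By \eqref{eq:apriori} and Proposition~\ref{prop:widen}(ii), Lemma~\ref{lem:lattice} applies with precision $e^{-cd}$.

Thus $\nr{a\theta_j}\le1/10$ for all $a<k_j$. By induction, $\nr{a\theta_j}=a\nr{\theta_j}$ for these $a$, and the claim follows.
\end{proof}

\begin{proposition}\label{prop:few}
Suppose the first $J$ digits all have weight at most $d_2$. Suppose also that some run of levels has total weight at least $\lambda/\Lambda$, of which one die has at most $2d_2$. Then some $j\le J$ has $M_j\ge e^{d_2}$ and $\nr{\theta_j}\le e^{-d_2}$.
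\end{proposition}
\begin{proof}
Let $Y$ be the die of small weight. Put $\ell=\lambda/\Lambda^2$ and $d=\lambda/(E\Lambda^{11})$. Then \eqref{eq:bands} gives
\begin{equation}\label{eq:exponent}
\epsilon\ell=\frac{\lambda^2}{E^2\Lambda^{19}}=E\Lambda^{41}.
\end{equation}
Any part of the run with weight $\ell$ has at least $\Lambda d$ levels, so it contains $c\Lambda$ disjoint $d$-groups. Choose $\sa_0<\sb_0<\dots<\sa_R$ in the initial part of weight $\ell$. Choose a level $j$ owned by $Y$ with
$$M:=M_j/M_{\sa_R}\in[e^\ell,e^{2\ell}],$$
and take $\sb_R=j$ and $j_1=j+1$. Most of the run is still left, and almost all of its weight belongs to $X$. So Lemma~\ref{lem:stray}(ii) gives $\int_{-1}^1\cJ_t^Y\le e^{-10\ell}$.

Take the block of level $\sa_R$ with $y_1=0$, and the thin set $Z$, from Proposition~\ref{prop:widen}. Write $\theta=\theta_j$. The cells of level $j$ in the block are indexed by $A\oplus B=\{0,\dots,M-1\}$, where $1\in B$ and $|A|\ge e^{\ell-2d_2}$. We also write $A(w),B(w)$ for the generating polynomials of these sets.

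\emph{Trimming the second die.} Let $Q^\flat$ be the transform of $\bm q$ restricted to $\theta B+[-0.1\theta,0.6\theta]$. The points removed from $Q_*$ have $\dist y\ge\theta/10$. Near the roots in Lemma~\ref{lem:block}, $|P_*(Q_*-Q^\flat)|$ is therefore at most $e^{Ch}$ times a sum of $O(M)$ of the $\cJ_t^Y(\xi)$. This is below $e^{-3\ell}$ off a set of measure $e^{-3\ell}$. Fix $\xi\in[-\epsilon,\epsilon]\setminus Z$ outside that set, with $|\xi|\ge e^{-\ell/100}$.

Put $w=e^{-\theta(s-\tau)}$. The roots of $B(w)$ are simple. They are the points $\tau+2\pi il/L$ for which $l$ has a level at most $j$ owned by $Y$. By Lemma~\ref{lem:block}(i) and Rouch\'e's theorem, $Q^\flat$ has a root within $\lambda^{-3}/L$ of each such point in the window.

Let $F$ be the transform of $\bm p$ restricted to the points whose nearest cell of level $j+1$ is the one at the origin. This restriction lives on $[0,3\theta/8]$. We have
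$$FQ^\flat=\sum_{y\in B}e^{-y\theta s}\widehat G_y,$$
where $G_y$ is a positive measure on $(\Z-y\theta)\cap[-0.1\theta,0.975\theta]$. By Lemmas~\ref{lem:stray} and~\ref{lem:overlap},
\begin{equation}\label{eq:G}
\|G_y*\bm1_{[0,1)}-\bm1_{[0,\theta_{j+1}]}\|_1\le\pl.
\end{equation}

\emph{Dividing out the roots.} Consider the rectangle $|\Re(s-\tau)|\le1/\theta$, $|\Im s-\xi|\le1/(4T')$. Move its horizontal sides slightly, so that they lie midway between points of $\tau+2\pi i\Z/L$. Let $\Pi$ be the rational function that moves each root of $B(w)$ in the rectangle to the nearby root of $Q^\flat$. At distance at least $1/L$ from those roots, $\Pi=1+O(\lambda^{-2})$. The function
$$\Xi=(1-e^{-s})FQ^\flat/(B(w)\Pi)$$
is analytic in the rectangle.

On the vertical sides, $|B(w)|\ge0.4\max(1,|w|^{\max B})$. There \eqref{eq:G} gives $|\Xi|\le e^{Ch}$. On the horizontal sides, the identity $A(w)B(w)(1-w)=1-w^M$ gives $|\Xi|\le N^C$. Seen from the middle half of the rectangle, those sides have harmonic measure $O(e^{-c\theta/T'})$. So $|\Xi|\le e^{Ch}$ on the middle half. It follows that
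$$H:=FQ^\flat A(w)(1-w)=FQ^\flat\,\frac{1-w^M}{B(w)}$$
satisfies $|H|\le e^{\ell/50}$ for $\Re(s-\tau)=1/L$ and $|\Im s-\xi|\le1/(8T')$. On the rest of this line, $|H|\le N^C$.

\emph{Counting repetitions.} Let $y(k)$ be the $B$-part of $k$. Put $\widetilde G_y=e^{-y\theta\tau}\widehat G_y$. Then
$$H=\sum_{k=0}^Mw^k(\widetilde G_{y(k)}-\widetilde G_{y(k-1)}),$$
with the two terms out of range omitted. The same coefficient $\widetilde G_1-\widetilde G_0$ occurs for all $|A|$ values $k\in A+1$.

Let $\chi(v)=e^{-(v/\lambda T')^2}$, $s_1=\Re\tau+1/L+i\xi$ and $I_y(s)=\int\chi e^{-sv}\,dG_y$. Integrate the measure with transform $H$ against $\chi(v-k\theta)e^{-s_1v}$. For $k\in A+1$, the supports of the $G_y$ show that the result is
$$w(s_1)^k\bigl(e^{-\theta\tau}I_1(s_1)-I_0(s_1)\bigr)+O(N^{-9}),\qquad|w(s_1)|^k\ge1/e.$$
For all $k$, these integrals are the Fourier coefficients of the periodization of $H(s_1+i\zeta)\widehat\chi(i\zeta)/\theta$ with period $2\pi/\theta$. That periodization is $O(e^{\ell/50})$. Parseval's identity gives
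$$|e^{-\theta\tau}I_1(s_1)-I_0(s_1)|\le Ce^{\ell/50}|A|^{-1/2}.$$
By \eqref{eq:G}, $|I_y(s)|\le\pl/|\xi|$ for $|s-i\xi|\le1/\theta$. Also, $\theta|\tau|$ and $\theta|s_1-i\xi|$ are at most $e^{Ch}/M$. Cauchy's estimate now gives $|I_1(i\xi)-I_0(i\xi)|\le e^{-\ell/3}$.

The measures $\gamma_1=\chi G_1$ on $\Z-\theta$ and $\gamma_0=\chi G_0$ on $\Z_{\ge0}$ do not depend on $\xi$. The frequencies we discarded outside $Z$ have measure $O(e^{-\ell/100})$. By \eqref{eq:G}, Lemma~\ref{lem:lattice} applies with precision $e^{-c\ell}$. It gives $\nr\theta\le e^{-c\epsilon\ell}$, and \eqref{eq:exponent} finishes the proof.
\end{proof}

\subsection{Counting the pairs}
\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)}]
It suffices to show that a proportion $o(1)$ of the pairs with $N_0<N\le2N_0$ have $\cD(m,n)\le E$. The bases $k_1,\dots,k_j$ and the owner of the first digit confine $\beta_0$ to an interval of length $1/M_j$. For each $N$ and $j\le J$, they therefore confine $n$ to a proportion $O(1/M_j)$ of its values. We shall also use $\sum_{2\le k\le K}1/k\le\lambda$.

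Split the levels $1,\dots,J$ greedily into minimal $d_1$-groups and a final run containing no $d_1$-group. Each part has at most $4d_1$ levels. Put $G=\lceil\log^2\lambda\rceil$.

Suppose there are at least $G+3$ groups. Proposition~\ref{prop:many} then applies to every level $j$ in the groups $2R+3,\dots,G$. Given $N$ modulo $M_{j-1}$, it permits at most one of the $k_j$ residues modulo $M_j$. So each of these digits contributes a factor $k_j^{-2}$ to the proportion of pairs, and each earlier digit contributes $k_j^{-1}$. Summing over its bases, an earlier group contributes at most $(2\lambda)^{4d_1}$. A constrained group contributes at most $Ce^{-2d_1/5}$, since its bases have product at least $e^{2d_1}$ and $\sum_{k\ge2}k^{-9/5}<1$. The total is $o(1)$.

We may thus assume that there are fewer than $G+3$ groups, so $J\le E\Lambda^7$. The sum of $1/M_j$ over all lists of at most this many bases is $e^{o(d_2)}$.

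Suppose that, for some $0\le j\le J$, digit $j+1$ is absent or has weight above $d_2$. Then $\beta_0$ is within $e^{-d_2}/M_j$ of an endpoint of its interval. These pairs have proportion $e^{-d_2+o(d_2)}$, and we discard them.

Now the first $J+1$ digits exist and have weight at most $d_2$. In particular, $\log M_J\ge c\lambda$. One of the at most $G+3$ parts has weight at least $\lambda/\Lambda$. By minimality, one die has weight at most $d_1+d_2$ in that part. Proposition~\ref{prop:few} gives a level $j$ with $M_j\ge e^{d_2}$ and $\nr{N/M_j}\le e^{-d_2}$. For a given list of bases, this holds for a proportion $O(e^{-d_2})$ of the values of $N$. Summing over the lists again gives $o(1)$.
\end{proof}

\begin{remark}
The worst case remains open. Our theorems place the largest value of $\cD(m,n)$ with $N\le N_0$ between $(\log N_0)^{2/3-o(1)}$ and $C\log N_0$.
\end{remark}

\section{Projections in the $n$-by-$n$ model}\label{sec:diag}
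The proof below starts from the classical comparison of the middle total with the two extreme ones, used also in \cite{AHOW24,MM26}, and adds one more pair of totals.

\begin{theorem}
For $n\ge3$, we have $\min_{\bm r\in\cM_{n,n}}\|\bm r-\bm u\|_1=1/(2n-1)$.
\end{theorem}
\begin{proof}
As observed in \cite{MM26}, this value is attained by $\bm p=\frac12(1,0,\dots,0,1)$ and $\bm q=(1,2,\dots,2)/(2n-1)$.

For the lower bound, put $k=n-1$ and scale $\bm p$ so that $\bm r$ has total mass $2k+1$. We must show that $\sum_j|r_j-1|\ge1$. We may assume $r_0r_{2k}>0$. Put $t=p_k/p_0$, $t'=q_k/q_0$ and $z=(1-t)(1-t')$. Since $r_{2k}=tt'r_0$ and $r_k\ge(t+t')r_0$,
$$\Sigma:=|r_0-1|+|r_k-1|+|r_{2k}-1|\ge1-r_0z+2(r_0-1)_+.$$
If $z\le0$, we are done. Otherwise, after reversing both dice if necessary, $t''=\max(t,t')<1$. Then $z\le1-t''$ and $\Sigma\ge1-z$. Moreover,
$$r_{2k-1}=tp_0q_{k-1}+t'p_{k-1}q_0\le t''r_{k-1}.$$
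Hence $|r_{k-1}-1|+|r_{2k-1}-1|\ge t''(r_{k-1}-1)+1-r_{2k-1}\ge1-t''\ge z$. The five indices are distinct because $k\ge2$, so the two bounds add up to at least $1$.
\end{proof}

\appendix
\section{Supplementary lemmata}

\begin{lemma}\label{lem:kernel}
Let $N$ be large, $\lambda=\log N$, $L=\lambda^{2/3}$ and $\epsilon=\lambda^{-1/3}$. There is a probability density $\psi$ on $[0,\infty)$ with mean $O(L)$ and mass at most $N^{-100}$ beyond $\sqrt N$, such that
$$|\widehat\psi(i\xi+2\pi il)|\le N^{-100}\qquad(|\xi|\le\epsilon/4,\ l\in\Z\setminus\{0\}).$$
\end{lemma}
\begin{proof}
Let $u(s)=(1-e^{-s})/s$. With $C_0$ a large constant, put
$$G(s)=\Bigl(\frac{u(s)u(\epsilon)}{u(s+\epsilon)}\Bigr)^{\lceil200\lambda\rceil},\qquad\Psi(s)=(1+s)^{-C_0L}(1+4s/\epsilon)^{-C_0\epsilon L}G(s).$$
On the prescribed bands, the base of the power defining $G$ has modulus at most $1/2$. This gives the required smallness.

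For $\Re s\ge-\epsilon/4$ we have $|u(s)/u(s+\epsilon)|\le1+C\epsilon$. For $|s|\le1$ this is clear, and otherwise it follows from
$$|1-e^{-\sigma-i\xi}|^2=4e^{-\sigma}\bigl(\sinh^2(\sigma/2)+\sin^2(\xi/2)\bigr).$$
So $|G|\le e^{CL}$ on that half-plane. For real $\sigma>-\epsilon/4$, the function $u'/u$ is bounded near the disc $|s-\sigma|\le(1+\sigma)/2$. Hence $\log G=O(L)$ on this disc. Consequently,
\begin{equation}\label{eq:Gbound}
|G(\sigma+i\xi)|\le G(\sigma)\exp\bigl(CL\min(1,\xi^2/(1+\sigma)^2)\bigr).
\end{equation}

The inverse transform $\psi$ of $\Psi$ is real, is supported on $[0,\infty)$, and has integral $1$. We show that it is positive. Given $v>0$, choose $\sigma>-\epsilon/4$ with $-(\log\Psi)'(\sigma)=v$. Put
$$\varsigma^2=(\log\Psi)''(\sigma)\asymp\frac L{(1+\sigma)^2}+\frac{\epsilon L}{(\sigma+\epsilon/4)^2}.$$
Up to a positive factor, $\psi(v)$ is the integral over $\zeta\in\mathbb R$ of $e^{iv\zeta/\varsigma}\Psi(\sigma+i\zeta/\varsigma)/\Psi(\sigma)$. For large $C_0$, \eqref{eq:Gbound} bounds this integrand by $(1+c\zeta^2)^{-1}$. For bounded $\zeta$, Taylor's formula shows that it equals $e^{-\zeta^2/2}+O((\epsilon L)^{-1/2})$, uniformly in $\sigma$. Since $\epsilon L\to\infty$, the integral is positive for large $N$.

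Finally, $-\Psi'(0)=O(L)$ gives the mean, and $\Psi(-\epsilon/8)\le e^{CL}$ gives the tail bound.
\end{proof}

The last two lemmas use $\lambda,E,\Lambda$ from Section~\ref{sec:lower} and the bands $\epsilon_k$ from \eqref{eq:bands}. Their precision parameter $\ell\in[\Lambda,\lambda]$ is otherwise arbitrary. We also need the following standard consequence of Plancherel's theorem. If $f\ge0$ has mass at most $\eta$ on every unit interval, then
\begin{equation}\label{eq:cut}
\int_{-1}^1|\widehat f(i\xi)|^2\,d\xi\le C\eta\|f\|_1.
\end{equation}

\begin{lemma}\label{lem:tail}
Let $\Delta$ be a real function that is nonnegative on $(-\infty,0)$, with $\|\Delta\|_1\le\pl$. Suppose that, for some $k$-thin set $Z$,
$$\int_{[-\epsilon_k,\epsilon_k]\setminus Z}|\widehat\Delta(i\xi)|\,d\xi\le e^{-\ell}.$$
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $0\le D\le c\ell/\epsilon_k$, every unit interval in $(-\infty,-D]$ has $\Delta$-mass at most $\pl\exp(-c\sqrt{\ell\epsilon_kD})$.
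\item If $k\ge1$, there are $\sigma\asymp\epsilon_{k-1}$ with $\sigma\le1$, and $D_0>0$, with the following property. For every $D\in[D_0,D_0+1]$, the function $\Delta^*=\Delta\bm1_{[-D,\infty)}$ satisfies $|\widehat\Delta^*(\sigma+i\xi)|\le e^{-c\ell}$ for $|\xi|\le\epsilon_k/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
First suppose that the integral bound holds on a full band $[-\eta,\eta]$, with $\lambda^{-O(1)}\le\eta\le1$. Put $H=\ell/\eta$ and
$$\Theta(v)=\cos^2\bigl(\tfrac\eta4\sqrt{v(v+H)}\bigr)\sinc^2(v/H).$$
This is an entire function of exponential type at most $\eta$. It is nonnegative on $\mathbb R$, it is at most $1$ on $[0,\infty)$, and $\|\Theta\|_1\le\pi He^{\ell/4}$. For $D\le H/4$, it is at least $\frac15\exp(\frac13\sqrt{\ell\eta D})$ on $[-D-1,-D]$. By the Paley--Wiener theorem, $\int\Theta(v+v_0)\Delta(v)\,dv=O(1)$ for every $v_0\ge0$. The part of this integral over $v>0$ is at most $\pl$ in absolute value, and the rest has a nonnegative integrand. This proves (i) for a full band, and in particular for $k=0$.

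Assume (i) for $k-1$, and take $D_0=c\ell/\epsilon_{k-1}$. By \eqref{eq:cut}, $|\widehat\Delta^*(i\xi)|\le e^{-c\ell}$ on $[-\epsilon_k,\epsilon_k]$ outside a set of measure $C\epsilon_{k-1}/\Lambda$. The function $e^{-Ds}\widehat\Delta^*(s)$ is bounded by $\pl$ in the right half-plane.

Let $\sigma$ be a small constant multiple of $\epsilon_{k-1}$, and let $|\xi|\le\epsilon_k/2$. Seen from $\sigma+i\xi$, the exceptional set and the complement of the band have harmonic measure $O(1/\Lambda)$. The Poisson inequality gives (ii), since $D\sigma$ is a small multiple of $\ell$.

Finally, apply the full-band case to $\Delta^*e^{-\sigma v}$. It used only the $L^1$ norm on $(0,\infty)$. This gives (i) for $\Delta^*$, and the induction hypothesis covers the mass to the left of the cut.
\end{proof}

\begin{lemma}\label{lem:lattice}
Let $\gamma_0$ and $\gamma_1$ be finite positive measures on $\Z_{\ge0}$ and $\Z-t$. Suppose the atoms of $\gamma_0$ are at most $1+E$, and $\gamma_0[0,2E]\ge E/2$. Suppose that $\Delta=(\gamma_1-\gamma_0)*\bm1_{[0,1)}$ satisfies the hypotheses of Lemma~\ref{lem:tail} with $k=R$. If $\epsilon\ell\ge E\Lambda$, then $\nr t\le e^{-c\epsilon\ell}$.
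\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:tail}(ii) with $-D\in\Z-t$. Cut $\gamma_1$ at $-D$, and multiply both measures by $e^{-\sigma v}$. The new measures, still denoted $\gamma_0$ and $\gamma_1$, have Fourier transforms within $e^{-c\ell}$ of each other on $|\xi|\le\epsilon/2$. Also, $\gamma_0$ has total mass at most $\pl$, and mass at least $e^{-2E}$ on $[0,2E]$.

Let $\vartheta=\nr t$ and $k=\lfloor c'\epsilon\ell\rfloor$, with $c'$ small. Put $H=1600k/\epsilon^2$ and
$$\Theta(v)=\sinc^{4k+8}\Bigl(4\sqrt{\frac{v(v+H)}{kH}}\Bigr)\prod_{a=0}^k\Bigl((v-a)^2-\frac{\vartheta^2}4\Bigr).$$
This is entire of exponential type at most $\epsilon/2$. Estimating separately on $|v|\le2H$ and $|v|>2H$ gives $\|\Theta\|_1\le k^{2k}e^{Ck/\epsilon}$.

The function $\Theta$ is nonnegative on $\Z-t$, and nonpositive at $0,\dots,k$. For $v\ge k$, it is at most $k^{2k+2}256^{-k}$. At the integers in $[0,2E]$, it is at most $-\vartheta^2(k/6)^{2k}e^{-CE}$, because $a!\,(k-a)!\ge(k/6)^k$ and the first factor is at least $e^{-CE}$ there. We have
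$$0\le\int\Theta\,d\gamma_1\le\int\Theta\,d\gamma_0+\|\Theta\|_1e^{-c\ell}.$$
Dividing by $k^{2k}$ gives
$$\vartheta^2\,36^{-k}e^{-CE}\le\pl256^{-k}+e^{Ck/\epsilon-c\ell}.$$
For small $c'$, the last term is at most $256^{-k}$. Since $k/E\to\infty$, we conclude that $\vartheta\le e^{-k/2}$.
\end{proof}

\end{document}
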